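\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lc}{L^*_{\mathrm c}}
\newcommand{\Lq}{L^*_{\mathrm q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}

\begin{document}

\title[Zero-Error Variable-Length Compression with Quantum Side Information]{Zero-Error Variable-Length Data Compression with Quantum Side Information and Feedback}
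\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study classical data compression with quantum side information when the decoder has free feedback, must recover the data with zero error, and the cost is the expected number of bits sent by the encoder. With classical side information, the optimal cost is within one bit of the conditional entropy. For a single copy of any finite-dimensional classical-quantum source with alphabet $\cX$ and conditional entropy $H$, we show that it equals $H+\Delta$ up to $O(\log\log(H+4)+\log^*|\cX|)$. Here $\Delta\leq\log(H+4)+3$ is the coherence of the source between the dyadic spectral bands of the side information, and $\log^*$ is the iterated logarithm. The upper bound uses classical feedback, and the lower bound allows quantum feedback. For $n$ copies of a fixed source, the optimal cost is $nH+O(\log\log n)$ if every side-information state commutes with the average state, and $nH+\frac12\log n+O(\log\log n)$ otherwise. For classical feedback the iterated logarithm is necessary: there are sources whose conditional entropy tends to zero and which require $(1-o(1))\log^*|\cX|$ bits.
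\end{abstract}

\maketitle

\section{Introduction}

The entropy of a classical source $X$ has two operational meanings. It is the smallest rate at which long blocks can be compressed with vanishing error. It is also, to within one bit, the smallest expected length of a prefix code that describes a \emph{single} symbol with \emph{no} error \cite{Huf52}. Both meanings survive when the decoder holds classical side information $Y$. The first is the theorem of Slepian and Wolf \cite{SW73}. The second needs a feedback link: the decoder reports $Y$, and the encoder uses the Huffman code of the conditional distribution. The expected number of bits from the encoder then lies between $H(X|Y)$ and $H(X|Y)+1$.

Suppose now that the side information is a quantum system $B$, so that the source is a classical-quantum (c-q) state $\rho_{XB}$. Devetak and Winter \cite{DW03} showed that $H(X|B)_\rho$ retains the first meaning. Cheng, Hanson, Datta and Hsieh \cite{CHDH21} studied fixed-length codes for this task at finite blocklength $n$. Their Table~1 sets the optimal error probability beside the small, moderate and large deviations of a sum $S_n$ of independent random variables. For a classical source, that sum is $-\log p(X^n|Y^n)$. Up to rounding it is the length of an actual zero-error code, and its mean is $nH(X|Y)$. This suggests the question that we address:

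\begin{quote}
\emph{With quantum side information, is there still a zero-error code whose length plays the role of $S_n$? How close to the conditional entropy can its expected length be?}
\end{quote}

The classical construction is unavailable, since measuring $B$ in order to report it destroys information about $X$. The decoder can instead collect hash bits until he is able to decode. But finding out whether he is able to decode is a measurement too. So is submitting a guess for confirmation, and a wrong guess may cost him all of his side information.

We show that such a code exists, even for one copy of the source, and that it needs only classical feedback. Its expected length exceeds the conditional entropy by two terms with no classical counterpart, plus a remainder. The first is an explicit coherence $\Delta(X|B)_\rho$, which quantum feedback does not remove. For $n$ copies of a generic source it grows as $\frac12\log n$. The second is the iterated logarithm of the alphabet size, which pays for making the error exactly zero. We prove that it is necessary in the worst case when the feedback is classical. In that model, therefore, no function of the conditional entropy alone bounds the optimal length. Table~\ref{table:summary} collects the results.

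\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{lll}
\toprule
Regime & Classical side information & Quantum side information\\
\midrule
One copy & $H+O(1)$ & $H+\Delta+O(\log\log(H+4)+\log^*|\cX|)$\\
$n$ copies, $[\rho_{XB},\one\otimes\rho_B]=0$ & $nH+O(1)$ & $nH+O(\log\log n)$\\
$n$ copies, $[\rho_{XB},\one\otimes\rho_B]\neq0$ & does not occur & $nH+\frac12\log n+O(\log\log n)$\\
Worst source with $H\leq1$ & $O(1)$ & $(1+o(1))\log^*|\cX|$\\
\bottomrule
\end{tabular}}
\vspace{0.6em}
\caption{The optimal expected number of forward bits for zero-error compression with free feedback. Here $H=H(X|B)_\rho$, and $\Delta$ is defined in Eq.~\eqref{eq:Delta}. The first three rows hold for both classical and quantum feedback. The last row is for classical feedback.}
\label{table:summary}
\end{table}

\subsection{Prior Works}

For fixed-length codes, Renes and Renner \cite{RR12} gave one-shot bounds in terms of a smooth max-entropy, and Tomamichel and Hayashi \cite{TH13} found the second-order expansion. The strong converse exponent and the moderate deviations were determined in \cite{CHDH21}. The sphere-packing bound of that paper was later shown to be tight up to a critical rate \cite{Ren22,CL25}. One-way variable-length codes with nonzero error are treated in \cite{CHDH22,CL25,Max26}. In such codes the length cannot depend on the side information.

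These results do give a bound for our problem. One can use \cite[Theorem~1]{CHDH21} with error probability $1/n$, let the encoder confirm the decoded sequence, and resend it in full if it is wrong. This costs $nH(X|B)_\rho+O(\sqrt{n\log n})$ bits on average. We know of no earlier work on the optimal expected length with quantum side information and feedback.

With classical side information, the expected cost of interactive compression was studied by Orlitsky \cite{Orl92}, and zero-error coding with feedback by Bakshi and Effros \cite{BE10}. Sending hash bits until the decoder acknowledges is a standard technique; see \cite{TVW16} and its references. For quantum \emph{data}, Kraft inequalities for indeterminate-length codes appear in \cite{SW01,BBHZ17}. Anshu, Garg, Harrow and Yao \cite{AGHY16} showed that the one-shot expected cost of transmitting quantum states can far exceed the von Neumann entropy, even with interaction. Our model of quantum feedback is the source-coding version of that of Duan, Severini and Winter \cite{DSW16}.

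Several of our tools come from elsewhere. Pinching with a rounded spectrum is used in \cite{TH13}. The quantity $\Delta$ is a relative entropy of frameness, and the logarithmic growth of such quantities was studied in \cite{GMS09}. Our stopping rule is Cuculescu's construction for noncommutative martingales \cite{Cuc71}. Hashes of tower-growing length occur in communication complexity, for example in \cite{ST13}. The converse combines Lieb's triple-matrix inequality \cite{Lie73} with the variational expression for the measured relative entropy \cite{BFT17}, in the manner of Sutter, Berta and Tomamichel \cite{SBT17}.

Section~\ref{sec:protocol} defines the task, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:pre} gathers the entropic estimates. The one-shot bounds are proved in Section~\ref{sec:oneshot} and applied to memoryless sources in Section~\ref{sec:iid}. Section~\ref{sec:logstar} treats the iterated logarithm, and Section~\ref{sec:disc} lists what remains open.

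\section{Variable-Length Compression with Quantum Side Information}\label{sec:protocol}

A \emph{source} is a c-q state
\[
\rho_{XB}=\sum_{x\in\cX}\proj{x}\otimes\rho_x,\qquad \rho_x:=p(x)\rho_B^x,
\]
with $2\leq|\cX|<\infty$ and $\dim\cH_B<\infty$. Alice holds $X$, Bob holds $B$, and both know $\rho_{XB}$. We restrict $\cH_B$ to the support of $\rho_B$.

A \emph{code} proceeds in rounds. In each round, Bob applies a quantum instrument with finitely many outcomes, chosen according to what he has seen so far. He then either stops and outputs a symbol $\hat X$, or sends Alice a message of any finite size. In the latter case Alice replies with exactly one classical bit. The \emph{length} $L$ is the total number of her replies. The code has \emph{zero error} if, with probability one, Bob stops and $\hat X=X$.

With \emph{classical feedback}, Bob's messages are classical, and the distribution of each reply is a function of $x$ and the transcript. With \emph{quantum feedback}, his messages are quantum systems. Alice then keeps a quantum memory and obtains each reply from an instrument that depends on $x$. The feedback can supply common randomness in the first model and shared entanglement in the second.

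We write $\Lc(\rho_{XB})$ and $\Lq(\rho_{XB})$ for the infimum of $\E L$ over zero-error codes with classical and with quantum feedback. Clearly $\Lq\leq\Lc$.

\section{Main Results}\label{sec:main}

Logarithms are to base $2$. Let $\tw(0)=1$ and $\tw(i+1)=2^{\tw(i)}$. The iterated logarithm is $\log^*N:=\min\{i:N\leq\tw(i)\}$.

Let $\Pi_j$ be the spectral projector of $\rho_B$ for the interval $(2^{-j-1},2^{-j}]$. We call its range the $j$th \emph{band}, and define the \emph{band coherence} of the source by
\begin{equation}\label{eq:Delta}
\Delta(X|B)_\rho:=H\Big(\sum_j(\one\otimes\Pi_j)\rho_{XB}(\one\otimes\Pi_j)\Big)-H(\rho_{XB}),
\end{equation}
where $H(\cdot)$ is the von Neumann entropy. It vanishes if $\rho_{XB}$ commutes with $\one\otimes\rho_B$. When the source is clear, we abbreviate $H(X|B)_\rho$ and $\Delta(X|B)_\rho$ to $H$ and $\Delta$.

\begin{restatable}[Achievability]{theo}{thmach}\label{theo:ach}
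There is a universal constant $c$ such that every source satisfies
\[
\Lc(\rho_{XB})\leq H+\Delta+\log^*|\cX|+c\log\big(\log(H+2)+\log^*|\cX|\big).
\]
\end{restatable}
\noindent Section~\ref{sec:ach} contains the proof.

\begin{restatable}[Converse]{theo}{thmconv}\label{theo:conv}
Every source satisfies
\[
\Lq(\rho_{XB})\geq H+\max\big\{0,\ \Delta-\log(\Delta+4)-9\big\}.
\]
\end{restatable}
\noindent Section~\ref{sec:conv} contains the proof.

Neither bound involves the dimension of $B$. Proposition~\ref{prop:Delta} below shows that $\Delta\leq\log(H+4)+3$, so the two bounds differ by $O(\log\log(H+4)+\log^*|\cX|)$. The same proposition gives sources with $\Delta=\log H+O(1)$. This yields a statement in terms of the conditional entropy.

\begin{coro}
Every source satisfies
\[
H\leq\Lq\leq\Lc\leq H+\log(H+2)+O\big(\log\log(H+4)+\log^*|\cX|\big).
\]
There is a sequence of sources with $H\to\infty$ and $\Lq\geq H+\log H-O(\log\log H)$.
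\end{coro}

For memoryless sources we obtain the coefficient of $\log n$, and a code whose length fluctuates like the sum $S_n$ of the introduction. Below, $V(X|B)_\rho$ is the conditional information variance.

\begin{restatable}[Memoryless Sources]{theo}{thmiid}\label{theo:iid}
Fix a source, and let $L^*$ be either $\Lc$ or $\Lq$. As $n\to\infty$,
\[
L^*(\rho_{XB}^{\otimes n})=
\begin{cases}
nH(X|B)_\rho+O(\log\log n), & [\rho_{XB},\one\otimes\rho_B]=0,\\[2pt]
nH(X|B)_\rho+\frac12\log n+O(\log\log n), & [\rho_{XB},\one\otimes\rho_B]\neq0.
\end{cases}
\]
The expansion is attained by zero-error codes with classical feedback for which $(L-nH(X|B)_\rho)/\sqrt n$ converges in distribution to a centered normal law of variance $V(X|B)_\rho$.
\end{restatable}
\noindent Section~\ref{sec:iid} contains the proof. Two equiprobable pure states that are neither equal nor orthogonal belong to the second case. The four equiprobable BB84 states belong to the first, although they do not commute with each other.

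Our last result shows that the term $\log^*|\cX|$ in Theorem~\ref{theo:ach} is needed, with coefficient one.

\begin{restatable}[Necessity of the Iterated Logarithm]{theo}{thmstar}\label{theo:star}
For every sufficiently large $N$ there is a source with $|\cX|=\dim\cH_B=N$ and $\Delta=0$ such that
\[
\Lc\geq\log^*N-\log^*\log^*N-4,
\]
and the conditional entropies of these sources tend to zero as $N\to\infty$. Consequently, for each fixed $h>0$,
\[
\sup\big\{\Lc(\rho_{XB}):|\cX|=N,\ H(X|B)_\rho\leq h\big\}=\log^*N+O(\log\log^*N).
\]
\end{restatable}
\noindent Section~\ref{sec:logstar} contains the proof.

\section{Preliminaries and Notation}\label{sec:pre}

For a Hermitian operator $A$, we denote its spectral projectors by $\{A>a\}$ and $\{A\leq a\}$. A scalar in an operator inequality stands for that multiple of the identity. Inverses are taken on supports. The constants in $O(\cdot)$ are universal, except in statements about $n$ copies of a fixed source or about a fixed $h$.

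\subsection{Entropic Quantities}

For a state $\rho$ and an operator $\sigma>0$, let
\[
D(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)],\qquad V(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)^2]-D(\rho\|\sigma)^2.
\]
Then $H(X|B)_\rho=-D(\rho_{XB}\|\one\otimes\rho_B)$ and $V(X|B)_\rho:=V(\rho_{XB}\|\one\otimes\rho_B)$. A c-q state satisfies $\rho_{XB}\leq\one\otimes\rho_B$, so $H(X|B)_\rho\geq0$.

We also write $H$ for Shannon entropies. For an integer-valued random variable $Z$, the usual maximum-entropy bounds \cite{CT06} imply
\begin{equation}\label{eq:maxent}
H(Z)\leq\log(\E|Z|+1)+3,\qquad H(Z)\leq\log\big(\sqrt{\Var Z}+1\big)+3.
\end{equation}

Given a state $\rho$, we fix a spectral decomposition $\rho=\sum_ir_i\proj{e_i}$ with $r_i>0$. We regard $\rho$ as the pure state $e_I$, where the label $I$ is random with law $(r_i)$. For a source we choose $e_i=\ket{x_i}\otimes v_i$, so that $I$ determines $X$. The label is used only in the analysis; the parties do not know it.

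\begin{lemm}[Cost of a Measurement]\label{lem:meas}
Let an instrument have one Kraus operator $K_o$ for each value of its outcome $O$, and let $\rho'=\sum_o\proj{o}\otimes K_o\rho K_o^\dagger$. Then
\[
H(\rho)\leq H(\rho')\leq H(\rho)+H(O|I).
\]
If the instrument is applied to the system $B$ of a source, then $H(X|BO)_{\rho'}\leq H(X|B)_\rho+H(O|X)$.
\end{lemm}
\begin{proof}
The state $\rho'$ is a pinching of an isometric image of $\rho$, which gives the lower bound. It is also a mixture of pure states with weights $\Pr[I=i,O=o]$, so $H(\rho')\leq H(I,O)$. For the last claim, apply the upper bound to $\rho_{XB}$ and the lower bound to $\rho_B$, and use $H(O|I)\leq H(O|X)$.
\end{proof}

\subsection{Band Coherence}

For any $\sigma>0$, let $\Pi_j$ be its spectral projector for $(2^{-j-1},2^{-j}]$. Define
\[
\cP_\sigma(A):=\sum_j\Pi_jA\Pi_j,\qquad\tilde\sigma:=\sum_j2^{-j}\Pi_j.
\]
Then $\sigma\leq\tilde\sigma\leq2\sigma$. For $\sigma=\one\otimes\rho_B$ we write $\cP$ for $\cP_\sigma$. This pinching leaves the marginal $\rho_B$ unchanged, so
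\begin{equation}\label{eq:pinched}
H(X|B)_{\cP(\rho)}=H+\Delta,\qquad\Delta=D\big(\rho_{XB}\|\cP(\rho_{XB})\big).
\end{equation}

Write $\sigma=\sum_as_a\proj{f_a}$. Following Nussbaum and Szko{\l}a \cite{NS09}, draw the pair $(i,a)$ with probability $r_i|\langle e_i|f_a\rangle|^2$ and set
\begin{equation}\label{eq:Z}
Z:=\log r_i-\log s_a.
\end{equation}
This variable has mean $D(\rho\|\sigma)$ and variance $V(\rho\|\sigma)$.

\begin{lemm}[Cost of a Band Pinching]\label{lem:pinch}
For a state $\rho$ and $\sigma>0$,
\[
H(\cP_\sigma(\rho))-H(\rho)\leq\log\big(\sqrt{V(\rho\|\sigma)}+2\big)+3.
\]
If $\Tr\sigma\leq1$ or $\rho\leq\sigma$, the left-hand side is also at most $\log(|D(\rho\|\sigma)|+4)+3$.
\end{lemm}
\begin{proof}
Given $I=i$, the band index $\lfloor-\log s_a\rfloor$ is determined by the integer $Z':=\lfloor-\log s_a\rfloor-\lfloor-\log r_i\rfloor$. By Lemma~\ref{lem:meas}, the entropy therefore increases by at most $H(Z')$. Since $|Z'-Z|\leq1$, the first claim follows from Eq.~\eqref{eq:maxent}.

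If $\Tr\sigma\leq1$, then $\E2^{-Z}\leq1$. If $\rho\leq\sigma$, then $\E2^{Z}=\Tr[\rho^2\sigma^{-1}]\leq1$. As $y\leq2^y$, either the negative or the positive part of $Z$ has mean at most one. Hence $\E|Z'|\leq|D(\rho\|\sigma)|+3$, and Eq.~\eqref{eq:maxent} gives the second claim.
\end{proof}

\begin{prop}[Properties of the Band Coherence]\label{prop:Delta}\hfill
\begin{enumerate}[(a)]
\item Every source satisfies $0\leq\Delta\leq\log(H+4)+3$.
\item There is a sequence of sources with $H\to\infty$ and $\Delta=\log H+O(1)$.
\item Let $\Delta_n$ be the band coherence of $\rho_{XB}^{\otimes n}$. If $[\rho_{XB},\one\otimes\rho_B]=0$, then $\Delta_n=0$. Otherwise $\Delta_n=\frac12\log n+O(1)$.
\end{enumerate}
\end{prop}
\noindent Appendix~\ref{app:Delta} contains the proof.

\section{Expected Length for a Single Copy of the Source (One-Shot Regime)}\label{sec:oneshot}

\subsection{Achievability}\label{sec:ach}

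We restate the bound to be proved.
\thmach*

The code repeats an \emph{attempt} until one succeeds. An attempt has four steps.
\begin{enumerate}[1.]
\item Bob measures the band.
\item Alice sends hash bits until Bob raises an alarm.
\item After a few more hash bits, Bob computes a guess in a quantum register.
\item They check the guess with hashes of rapidly growing length.
\end{enumerate}
Bob announces all his measurement outcomes. At any time, the \emph{conditional source} is the state of $X$ and Bob's system given the transcript. We show that, on average, the bits sent plus the entropy of the conditional source hardly exceed $H+\Delta$. A failed attempt therefore wastes little.

Throughout this subsection $k\geq5$ is an integer, and
\[
\eps:=2^{4-k},\qquad\lambda:=4^k,\qquad\nu:=\log^*|\cX|.
\]
Call a source \emph{flat} if $\mu/2\leq\rho_B\leq\mu$ for some number $\mu$. The conditional source after Step~1 is flat. For a flat source, define the \emph{level} of the label $i$ by $\ell_i:=\log(\mu/r_i)\geq0$, and write $\ell:=\ell_I$. Since $H(\rho_B)\leq1-\log\mu$, we have
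\begin{equation}\label{eq:level}
\E\ell=H(\rho_{XB})+\log\mu\leq H+1.
\end{equation}

\subsubsection*{Step 2: the alarm}
In round $t=1,2,\dots$, Bob sends a fresh uniformly random function $h_t:\cX\to\{0,1\}$, and Alice replies with $h_t(x)$. For $w\in\{0,1\}^t$, let $\cX_w$ be the set of symbols with hash values $w$, and let
\[
\rho^w:=\sum_{x\in\cX_w}\rho_x.
\]
Write $w^-$ for $w$ without its last bit. We define projectors recursively, starting from $Q_\emptyset:=\one$:
\[
S_w:=\big\{Q_{w^-}\rho^wQ_{w^-}>\lambda2^{-t}\mu\big\},\qquad Q_w:=Q_{w^-}-S_w.
\]
After receiving $w$, Bob measures $\{S_w,\one-S_w\}$ and raises the alarm on the outcome $S_w$. Let $J$ be the round of the alarm. The projectors are nested, so the overall Kraus operator is $S_w$ for an alarm at $w$, and $Q_w$ for no alarm up to $w$. They satisfy
\begin{equation}\label{eq:cuc}
Q_w\rho^wQ_w\leq\lambda2^{-t}\mu,\qquad\lambda2^{-t}\mu\,S_w\leq S_w\rho^wS_w\leq2\lambda2^{-t}\mu\,S_w.
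\end{equation}
The first inequality holds for $t=0$ as well. The last follows from the first one at $w^-$, because $\rho^w\leq\rho^{w^-}$ and $S_w\leq Q_{w^-}$.

\begin{lemm}[Timing of the Alarm]\label{lem:time}
For a flat source,
\[
\Pr[J\leq\ell]\leq2^{1-k},\qquad\Pr[J>\ell+4k+1]\leq4^{-k},\qquad\E J\leq H+2k+4.
\]
\end{lemm}
\begin{proof}
Fix the hash functions $h=(h_t)_t$ and the label $i$, and let $w$ be the first $t$ hash values of $x_i$. Since $r_i\proj{v_i}\leq\rho^w$, Eq.~\eqref{eq:cuc} gives
\[
\Pr[J>t\mid I=i,h]=\|Q_wv_i\|^2\leq\lambda2^{\ell_i-t}.
\]
Taking $t=\lceil\ell_i\rceil+4k$ proves the second claim. Summing over $t\geq0$ gives $\E J\leq\E\lceil\ell\rceil+2k+2$, and Eq.~\eqref{eq:level} proves the third.

For the first claim, let $\rho_{x,t}:=\rho_x\{\rho_x\leq2^{-t}\mu\}$ be the part of $\rho_x$ of level at least $t$. In sums over strings $w$ we write $t$ for the length of $w$. Then
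\begin{equation}\label{eq:early}
\Pr[J\leq\ell]=\E_h\sum_w\sum_{x\in\cX_w}\Tr[S_w\rho_{x,t}]
\leq\E_h\sum_w2^{-t}\mu\Tr S_w+\E_h\sum_w\Tr[S_w\xi_w],
\end{equation}
where $\xi_w:=\sum_x(\mathbf 1_{\{x\in\cX_w\}}-2^{-t})\rho_{x,t}$, and we used $\sum_x\rho_{x,t}\leq\mu$. By Eq.~\eqref{eq:cuc}, for every $h$,
\begin{equation}\label{eq:weak}
\sum_w2^{-t}\mu\Tr S_w\leq\frac1\lambda\sum_w\Tr[S_w\rho^w]=\frac1\lambda\Pr[J<\infty\mid h]\leq\frac1\lambda.
\end{equation}
Hash values of distinct symbols are independent, so $\E_h\Tr\xi_w^2\leq2^{-t}\sum_x\Tr\rho_{x,t}^2$. There are $2^t$ strings of length $t$, and hence
\begin{equation}\label{eq:variance}
\E_h\sum_w\frac{2^t}{\mu}\Tr\xi_w^2\leq\sum_{t\geq1}\frac{2^t}{\mu}\sum_x\Tr\rho_{x,t}^2=\sum_ir_i\sum_{1\leq t\leq\ell_i}2^{t-\ell_i}\leq2.
\end{equation}
By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:weak} and \eqref{eq:variance}, the last term of Eq.~\eqref{eq:early} is at most $\sqrt{2/\lambda}$. Thus $\Pr[J\leq\ell]\leq4^{-k}+\sqrt2\cdot2^{-k}\leq2^{1-k}$.
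\end{proof}

The alarm time is thus nearly a function of the label. For this reason, measuring it disturbs the source very little.

\begin{lemm}[Entropy after the Alarm]\label{lem:after}
For a flat source, let $\rho'$ be the conditional source at the alarm. Then
\[
\E\big[J+H(X|B)_{\rho'}\big]\leq H+\eps\log(H+2)+O(k).
\]
\end{lemm}
\begin{proof}
Fix $h$, and let $W$ be the string received up to the alarm. The state of $WXB$ is
\[
\sum_w\proj{w}\otimes\sum_{x\in\cX_w}\proj{x}\otimes S_w\rho_xS_w.
\]
It is a mixture of pure states with weights $\Pr[I=i,J=t\mid h]$. On average over $h$, its entropy is therefore at most $H(\rho_{XB})+H(J|I)$. Its marginal on $WB$ has blocks $S_w\rho^wS_w\leq2\lambda2^{-t}\mu$, so that marginal has average entropy at least $\E J-\log(2\lambda\mu)$. Subtracting and using Eq.~\eqref{eq:level}, we obtain
\[
\E\big[J+H(X|B)_{\rho'}\big]\leq H+2k+2+H(J|I).
\]

By Lemma~\ref{lem:time}, $J$ lies among the $4k+1$ integers in $(\ell,\ell+4k+1]$, except on an event of probability $q\leq\eps$. Conditioning on whether that event occurs and applying Eq.~\eqref{eq:maxent} gives
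\[
H(J|I)\leq1+\log(4k+1)+q\log(\E J/q+1)+3q.
\]
The right-hand side increases with $q$. With $q=\eps$ and $\E J\leq H+2k+4$, it is at most $\eps\log(H+2)+O(k)$.
\end{proof}

\subsubsection*{Step 3: the guess}
Alice sends $4k$ further independent hash bits.

\begin{lemm}[Reliability of the Guess]\label{lem:guess}
For a flat source, there is a POVM $\{M_y\}_{y\in\cX}$, depending on the transcript so far, whose outcome $Y$ satisfies $\Pr[Y\neq X]\leq\eps$.
\end{lemm}
\begin{proof}
Suppose the alarm was raised at $w\in\{0,1\}^t$. For $x\in\cX_w$, put
\[
T_x^w:=\big\{S_w\rho_xS_w>2^{-k-t}\mu\big\}.
\]
Eq.~\eqref{eq:cuc} gives $\sum_{x\in\cX_w}T^w_x\leq2^{3k+1}$. For $x_i\in\cX_w$, the inequality $r_i\proj{v_i}\leq\rho_{x_i}$ gives
\[
\|(\one-T^w_{x_i})S_wv_i\|^2\leq2^{\ell_i-t-k}.
\]
Sum this over $t>\ell_i$, and use Lemma~\ref{lem:time} for $t\leq\ell_i$. It follows that the test $T^W_X$ of the true symbol rejects with probability at most $2^{1-k}+2^{1-k}=2^{2-k}$.

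Let $\{M_y\}$ be the square-root measurement of the projectors $T^w_y$, over those $y\in\cX_w$ that match the new hash bits, completed arbitrarily to a POVM. The Hayashi--Nagaoka inequality \cite[Lemma~2]{HN03} states that
\[
\one-(T+T')^{-1/2}T(T+T')^{-1/2}\leq2(\one-T)+4T'\qquad(0\leq T\leq\one,\ T'\geq0).
\]
A wrong symbol matches the new bits with probability $2^{-4k}$. Therefore
\[
\Pr[Y\neq X]\leq2\cdot2^{2-k}+4\cdot2^{-4k}\cdot2^{3k+1}=\eps.\qedhere
\]
\end{proof}

Bob does not perform this measurement. He applies the isometry $\sum_y\sqrt{M_y}\otimes\ket{y}_Y$, which leaves the conditional entropy unchanged.

\subsubsection*{Step 4: the checks}
Put $b_i:=\tw(i-1)$, so that $b_\nu\geq\log|\cX|$. For $i<\nu$, let $g_i:\cX\to\{0,1\}^{b_i}$ be independent uniformly random functions. Let $g_\nu$ be the identity on $\cX$. In check $i=1,\dots,\nu$, Bob measures the value of $g_i(Y)$ projectively and sends it together with $g_i$. Alice replies whether it equals $g_i(x)$.

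The attempt fails at her first negative reply. If all $\nu$ replies are positive, it succeeds, and Bob outputs the result of the last check. Alice has confirmed that result, so it is certainly correct.

\begin{lemm}[Cost of the Checks]\label{lem:check}
The checks fail with probability at most $\eps$. They increase the expected entropy $H(X|B)$ of the conditional source by at most $3$.
\end{lemm}
\begin{proof}
All the measured observables are functions of $Y$, so their statistics are the same as if $Y$ had been measured first. The checks fail exactly when $Y\neq X$, which proves the first claim.

Let $O_i$ be the outcome of check $i$, with a dummy value if that check is not made, and let $g=(g_i)_i$. By concavity of the conditional entropy, Alice's replies do not increase its expectation. By Lemma~\ref{lem:meas} and the chain rule, Bob's measurements increase it by at most $H(O_1\cdots O_\nu|X,g)$. If $Y=X$, the outcomes are determined by $X$ and $g$. If $Y\neq X$, check $i$ is made with probability $2^{-(b_1+\dots+b_{i-1})}$, and it then has at most $2^{b_i}$ outcomes. Since $b_1=1$ and $b_i=2^{b_{i-1}}$,
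\[
H(O_1\cdots O_\nu|X,g)\leq1+\eps\sum_{i\geq1}b_i2^{-(b_1+\dots+b_{i-1})}\leq1+3\eps\leq3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ach}]
Consider one attempt on an arbitrary source. Let $L_1$ be the number of bits it uses, and let $\rho'$ be the conditional source at its end. By Eq.~\eqref{eq:pinched}, Step~1 produces flat sources whose conditional entropies have mean $H+\Delta$. We have $L_1\leq J+4k+\nu$. Lemmas~\ref{lem:after} and \ref{lem:check}, the concavity of the logarithm and Proposition~\ref{prop:Delta}(a) now give
\begin{equation}\label{eq:attempt}
\E\big[L_1+H(X|B)_{\rho'}\big]\leq H+\Delta+\nu+\eps\log(H+2)+O(k).
\end{equation}

After a failure, the parties make a new attempt on the conditional source, with the same $k$. Attempt $r$ takes place with probability at most $\eps^{r-1}$, so the code has zero error. Let $L_r$ be the length of attempt $r$, and let $H_r$ be the conditional entropy at its start. Both are set to zero if the attempt does not take place. Put $u_r:=\E H_r\geq0$.

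By Proposition~\ref{prop:Delta}(a), the right-hand side of Eq.~\eqref{eq:attempt} is at most $H+2\log(H+2)+\beta$, where $\beta=\nu+O(k)$ is the same for every attempt. Apply this to the source of attempt $r$. Jensen's inequality and the monotonicity of $q\mapsto q\log(u/q+2)$ yield
\begin{equation}\label{eq:rec}
\E L_r+u_{r+1}-u_r\leq\eps^{r-1}\big(2\log(\eps^{1-r}u_r+2)+\beta\big).
\end{equation}
Since $\log(y+2)\leq y+1$ for $y\geq0$, this implies $u_{r+1}\leq3u_r+\beta+2$, and hence $u_r\leq3^r(H+\beta+2)$. The right-hand side of Eq.~\eqref{eq:rec} is therefore at most $\eps^{r-1}O(\log(H+2)+\nu+rk)$.

Add Eq.~\eqref{eq:attempt} to the sum of Eq.~\eqref{eq:rec} over $r\geq2$. The terms $u_r$ telescope, and since $\eps\leq\frac12$ we get
\[
\E L\leq H+\Delta+\nu+O\big(k+2^{-k}(\log(H+2)+\nu)\big).
\]
The choice $k:=5+\lceil\log(\log(H+2)+\nu)\rceil$ proves the theorem.
\end{proof}

\subsection{Optimality}\label{sec:conv}

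The converse rests on an operator form of Kraft's inequality. For a given code, let $T_{x,t}$ be the POVM element on $B$ of the following event, when Alice holds $x$: Bob stops after exactly $t$ replies and outputs $x$.

\begin{prop}[Kraft Inequality]\label{prop:kraft}
Every code with quantum feedback satisfies
\begin{equation}\label{eq:kraft}
\sum_{x\in\cX}\sum_{t\geq0}2^{-t}T_{x,t}\leq\one_B.
\end{equation}
Consequently,
\begin{equation}\label{eq:measured}
\Lq(\rho_{XB})\geq\inf\big\{-\Tr[\rho_{XB}\log\Lambda]:\ \Lambda>0,\ \Tr_X\Lambda\leq\one_B\big\}.
\end{equation}
\end{prop}
\begin{proof}
Fix a state $\xi$ of $B$. Let $q(x|w)$ be the probability that Bob, if he is fed the string $w$ in place of Alice's replies, stops at the end of $w$ and outputs $x$. Feeding him fair coin flips shows that $\sum_{w,x}2^{-|w|}q(x|w)\leq1$.

In the real code with input $x$, the probability of the replies $w$ followed by the output $x$ is the trace of a composition of completely positive maps applied to $\xi$. Replace each of Alice's maps by the sum over her two possible replies. This can only increase the trace. She then acts by channels on her own systems, so the result is $q(x|w)$. Hence $\Tr[\xi T_{x,t}]\leq\sum_{|w|=t}q(x|w)$, which proves Eq.~\eqref{eq:kraft}.

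Now let the code have zero error. For an integer $m$, put $R_x:=\one-\sum_{t<m}T_{x,t}$ and
\[
\Lambda_x:=\sum_{t<m}2^{-t}T_{x,t}+2^{-m}R_x>0.
\]
The operator Jensen inequality gives $-\log\Lambda_x\leq\sum_{t<m}tT_{x,t}+mR_x$. Thus
\[
-\sum_x\Tr[\rho_x\log\Lambda_x]\leq\E\min\{L,m\}\leq\E L.
\]
Since $\sum_x\Lambda_x\leq1+2^{-m}|\cX|$, rescaling and letting $m\to\infty$ proves Eq.~\eqref{eq:measured}.
\end{proof}

It remains to bound the infimum in Eq.~\eqref{eq:measured}. We restate the result.
\thmconv*

\begin{proof}
Write $\rho=\rho_{XB}$ and $\sigma=\one\otimes\rho_B$, and fix $\Lambda$ as in Eq.~\eqref{eq:measured}. Then $\Tr[\sigma\Lambda]\leq1$. The Gibbs variational principle states that $H(\rho)+\Tr[\rho K]\leq\log\Tr2^K$ for Hermitian $K$. With $K=\log\sigma+\log\Lambda$, the Golden--Thompson inequality gives $-\Tr[\rho\log\Lambda]\geq H$.

For the refined bound, let $\omega>0$ and take $K=\log\omega+\log\tilde\sigma+\log\Lambda$. Since $\tilde\sigma\geq\sigma$,
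\begin{equation}\label{eq:gibbs}
-\Tr[\rho\log\Lambda]\geq H+\Tr[\rho\log\omega]-\log\Tr2^K.
\end{equation}
Lieb's triple-matrix inequality \cite{Lie73} states that, for $A_1,A_2,A_3>0$,
\[
\Tr2^{\log A_1-\log A_2+\log A_3}\leq\int_0^\infty\Tr\big[A_1(A_2+u)^{-1}A_3(A_2+u)^{-1}\big]\,\mathrm du.
\]
Apply it with $A_2=\tilde\sigma^{-1}=\sum_j2^j\Pi_j$ and evaluate the integrals. This gives
\[
\Tr2^K\leq\sum_{j,j'}m_{j-j'}G_{jj'},\qquad
m_d:=\frac{d\ln2/2}{\sinh(d\ln2/2)},\qquad
G_{jj'}:=2^{-(j+j')/2}\Tr[\omega\Pi_j\Lambda\Pi_{j'}],
\]
with $m_0=1$. The matrix $G$ is the Gram matrix of the operators $2^{-j/2}\omega^{1/2}\Pi_j\Lambda^{1/2}$, so $|G_{jj'}|\leq(G_{jj}+G_{j'j'})/2$. Comparison with an integral gives $\sum_{d\in\mathbb Z}m_d\leq1+\pi^2/\ln2<16$. Hence
\[
\Tr2^K\leq16\sum_jG_{jj}=16\Tr[\omega\,\tilde\sigma\cP(\Lambda)]\leq32\Tr[\omega\tau],
\]
where $\tau>0$ is the state proportional to $\tilde\sigma\cP(\Lambda)$. In the last step we used $\Tr[\tilde\sigma\cP(\Lambda)]=\Tr[\tilde\sigma\Lambda]\leq2$.

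We now use the bands of $\tau$ to choose $\omega:=\cP_\tau(\rho)\tilde\tau^{-1}$, a product of commuting operators. (If it is singular, add $\delta\one$ and let $\delta\downarrow0$.) Then $\Tr[\omega\tau]\leq\Tr[\omega\tilde\tau]=1$. Writing $D:=D(\rho\|\tau)$, Lemma~\ref{lem:pinch} gives
\[
\Tr[\rho\log\omega]=-H(\cP_\tau(\rho))-\Tr[\rho\log\tilde\tau]\geq D-\log(D+4)-4.
\]
So Eq.~\eqref{eq:gibbs} becomes $-\Tr[\rho\log\Lambda]\geq H+D-\log(D+4)-9$. Finally, $\tau=\cP(\tau)$ implies $D=\Delta+D(\cP(\rho)\|\tau)\geq\Delta$. The function $y-\log(y+4)$ increases on $y\geq0$, and the theorem follows.
\end{proof}

\section{Expected Length for Many Copies of the Source (Memoryless Regime)}\label{sec:iid}

We restate the expansion.
\thmiid*

\begin{proof}
For $\rho_{XB}^{\otimes n}$, Theorems~\ref{theo:ach} and \ref{theo:conv} show that both optimal lengths equal $nH(X|B)_\rho+\Delta_n+O(\log\log n)$. Proposition~\ref{prop:Delta}(c) then gives the expansion.

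Consider the code of Section~\ref{sec:ach}. Here $k\to\infty$ and $k+\nu=O(\log\log n)$. By Lemmas~\ref{lem:time} and \ref{lem:check}, with probability tending to one the first attempt succeeds and $L=\ell+O(\log\log n)$. It remains to find the law of the level $\ell$.

Let $\xi:=\cP(\rho_{XB}^{\otimes n})$. Then $\ell$ has the law of $-j-\log r'$, where the band $j$ and the eigenvalue $r'$ of $\xi$ are measured jointly in the state $\xi$. This pair can be produced by drawing an eigenvector $e_I$ of $\rho_{XB}^{\otimes n}$, measuring its band, and then measuring $\xi$. In this experiment,
\[
\E[r'/r_I]\leq\Tr\xi=1,\qquad\E[r_I/r']=\Tr\big[(\rho_{XB}^{\otimes n})^2\xi^{-1}\big]=O(n).
\]
The last bound holds because there are $O(n)$ bands, so that $\rho_{XB}^{\otimes n}\leq O(n)\,\xi$ by the pinching inequality. By Markov's inequality, $|\log r'-\log r_I|\leq2\log n$ with probability tending to one.

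Finally, $-j-\log r_I$ can be coupled to within $1$ of $-Z$, where $Z$ is the variable \eqref{eq:Z} for the pair $(\rho_{XB}^{\otimes n},(\one\otimes\rho_B)^{\otimes n})$. The variable $-Z$ is a sum of $n$ independent, identically distributed terms with mean $H(X|B)_\rho$ and variance $V(X|B)_\rho$. The central limit theorem completes the proof.
\end{proof}

\section{Expected Length at Bounded Entropy (Large Alphabet Regime)}\label{sec:logstar}

We restate the lower bound for classical feedback.
\thmstar*

In our source, $x$ is almost always written in the standard basis, and occasionally in one of many random bases. To narrow down $x$ very quickly, Bob must measure strongly in the standard basis. We show that he then pays heavily when the basis was a different one.

For $a:\{1,\dots,N\}\to[0,1]$, we write $\bar a:=\frac1N\sum_xa(x)$ for its \emph{density} and $A:=\sum_xa(x)\proj{x}$.

\begin{lemm}[Random Bases]\label{lem:bases}
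There is a universal constant $c_1$ such that, for all large $N$, there are orthonormal bases $\{u_{i,x}\}_{x=1}^N$ of $\mathbb C^N$, indexed by $1\leq i\leq N$, with the following properties.
\begin{enumerate}[(a)]
\item $\big\|\sum_{i\leq m}\sum_xa(x)\proj{u_{i,x}}-m\bar a\one\big\|\leq c_1\sqrt m$ for all $a$ and all $m\leq N$.
\item $\|Au_{i,x}\|\leq3\bar a^{1/4}$ for all $a$, $i$ and $x$.
\item For each $x$, the vectors $u_{1,x},\dots,u_{N,x}$ span $\mathbb C^N$.
\end{enumerate}
\end{lemm}
\noindent Appendix~\ref{app:bases} contains the proof.

\begin{proof}[Proof of Theorem~\ref{theo:star}]
Let $\nu:=\log^*N$, which we may take to be large. Put $\pi_i:=1/(2\nu i^2)$ for $1\leq i\leq N$, and $\pi_0:=1-\sum_{i\geq1}\pi_i\geq1-1/\nu$. Let $X$ be uniform and let
\[
\rho_B^x:=\pi_0\proj{x}+\sum_{i=1}^N\pi_i\proj{u_{i,x}}.
\]
Then $\rho_B=\one/N$, so $\Delta=0$ and $H(X|B)_\rho=\frac1N\sum_xH(\rho_B^x)\leq H(\pi)=O(\nu^{-1}\log\nu)$. Fix a zero-error code with classical feedback. We may assume that $\E L\leq\nu$.

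\smallskip
\emph{Transcripts.} A \emph{node of depth $t$} is a transcript $T$ consisting of $t$ complete rounds and Bob's next message. If Alice holds $x$ and Bob's initial state is $\xi$, the probability of reaching $T$ is $a_T(x)\Tr[M_T\xi]$. Here $a_T(x)\in[0,1]$ is the product of the probabilities of Alice's replies, and $M_T\geq0$ does not depend on $x$. For each string of replies, the operators $M_T$ sum to at most $\one$. Therefore
\begin{equation}\label{eq:depth}
\sum_{T\text{ of depth }t}\Tr M_T\leq2^tN.
\end{equation}
Alice's next reply $b$ replaces $a_T$ by $a_{Tb}$, where $a_{T0}+a_{T1}=a_T$.

The density of this function starts at $1$. By Lemma~\ref{lem:bases}(c), every $\rho_B^x$ has full rank. Zero error thus forces the function to vanish outside $\hat X$ when Bob stops, so the final density is at most $1/N$.

\smallskip
\emph{Jumps.} Let $D_0:=2^\nu$ and $D_{t+1}:=2^{D_t^{22}}$, and let $K$ be the largest index with $D_K<N$. Since $D_t\geq\tw(t)$, we have $K<\nu$. On the other hand, $D_{t+1}^{23}\leq2^{D_t^{23}}$ and $D_0^{23}\leq2^{2^\nu}$, so $D_t\leq\tw(t+2+\log^*\nu)$. As $D_{K+1}\geq N$, this gives
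\begin{equation}\label{eq:K}
K+1\geq\nu-\log^*\nu-2.
\end{equation}

A node $T$ of depth $t$ together with a reply $b$ is a \emph{jump} if $\bar a_T\geq1/D_t$ and $\bar a_{Tb}<1/D_{t+1}$. A node has at most one such reply. Every run with $L\leq K$ contains a jump at some depth $t<K$. Let $\Pr_0$ refer to the experiment in which $X$ is uniform and Bob's state is $\ket{X}$. We claim that for each $t<K$,
\begin{equation}\label{eq:claim}
\Pr\nolimits_0[\text{jump at depth }t]=\frac1N\sum_{(T,b)}\Tr[M_TA_{Tb}]\leq\frac3{D_t},
\end{equation}
where the sum is over the jumps at depth $t$.

\smallskip
\emph{Proof of the claim.} Write $D:=D_t$, $m:=D^8\leq N$ and $s:=D^{21}$. For large $\nu$ we have $D\geq\max\{2^t,c_1,2\nu^2,8\}$. Fix a jump $(T,b)$, and abbreviate $a:=a_T$, $M:=M_T$ and $A':=A_{Tb}$.

Let $a(x)G_x$ be the POVM element, when Alice holds $x$, for reaching $T$ and then stopping with output $x$ within $s$ further replies. Applying Eq.~\eqref{eq:kraft} to the part of the code after $T$ gives
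\begin{equation}\label{eq:G}
0\leq G_x\leq M,\qquad\sum_xG_x\leq2^sM.
\end{equation}
Define
\[
F:=\sum_{i\leq m}\sum_xa(x)\proj{u_{i,x}},\qquad f_T:=\sum_{i\leq m}\sum_xa(x)\bra{u_{i,x}}(M-G_x)\ket{u_{i,x}}.
\]
By Lemma~\ref{lem:bases}(a), $\|F/(m\bar a)-\one\|\leq c_1D/\sqrt m\leq D^{-2}$. Hence
\begin{equation}\label{eq:frame}
\Tr[MA']\leq D^{-2}\Tr M+\frac1{m\bar a}\Big|\sum_{i\leq m}\sum_xa(x)\bra{u_{i,x}}MA'\ket{u_{i,x}}\Big|.
\end{equation}
Inside the sum, split $M$ as $(M-G_x)+G_x$. By the Cauchy--Schwarz inequality, the part with $M-G_x$ contributes at most
\[
\frac1{m\bar a}\sqrt{f_T\Tr[FA'MA']}\leq\sqrt{\frac{2f_T\Tr M}{m\bar a}}\leq\sqrt{f_T\Tr M}.
\]
By Lemma~\ref{lem:bases}(b), $\|A'u_{i,x}\|\leq3D_{t+1}^{-1/4}\leq3\cdot2^{-2s}$. By Eq.~\eqref{eq:G}, the part with $G_x$ therefore contributes at most
\[
\frac{3\cdot2^{-2s}}{\bar a}\sum_x\Tr G_x\leq3D\,2^{-s}\Tr M\leq D^{-2}\Tr M.
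\]
Sum Eq.~\eqref{eq:frame} over the jumps at depth $t$. With Eq.~\eqref{eq:depth} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:summed}
\frac1N\sum_{(T,b)}\Tr[M_TA_{Tb}]\leq\frac2D+\Big(\frac DN\sum_{(T,b)}f_T\Big)^{1/2}.
\end{equation}

For the actual source, each basis $1\leq i\leq m$ has weight at least $\pi_m$. Since the code has zero error, the probability of reaching $T$ and needing more than $s$ further replies is at least $\pi_mf_T/N$. These events are disjoint for distinct nodes of depth $t$. By Markov's inequality,
\[
\frac1N\sum_{(T,b)}f_T\leq\frac{\Pr[L>s]}{\pi_m}\leq\frac{2\nu^2m^2}{s}\leq D^{-4}.
\]
Substituting this into Eq.~\eqref{eq:summed} proves Eq.~\eqref{eq:claim}.

\smallskip
\emph{Conclusion.} By Eq.~\eqref{eq:claim}, $\Pr_0[L\leq K]\leq3\nu2^{-\nu}$. Using $K+1\leq\nu$ and Eq.~\eqref{eq:K}, we find for large $\nu$ that
\[
\E L\geq(1-1/\nu)(1-3\nu2^{-\nu})(K+1)\geq K-1\geq\nu-\log^*\nu-4.
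\]
This is the first assertion. The matching upper bound for the supremum follows from Theorem~\ref{theo:ach} and Proposition~\ref{prop:Delta}(a).
\end{proof}

\section{Discussion}\label{sec:disc}

With free feedback, the conditional entropy of a c-q source is close to the expected length of a zero-error code for a single symbol. The classical one-bit overhead is replaced by two effects. Coherence between the spectral bands of $\rho_B$ costs $\Delta$ bits, up to a logarithm of $\Delta$, in every code. With classical feedback, confirming a guess without ruining the side information costs about $\log^*|\cX|$ bits in the worst case.

Three questions remain. First, we do not know whether the remainder of order $\log\log H$ is needed. In particular, we do not know whether sources that commute with $\one\otimes\rho_B$ can be compressed to $nH+O(1)$ bits. Second, Theorem~\ref{theo:star} is proved only for classical feedback, and $\Lq$ might be bounded by a function of $H$ alone. Third, our code is not computationally efficient and we have not tried to economize on feedback. It would be interesting to know how much feedback is needed to reach the expansion of Theorem~\ref{theo:iid}.

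\appendix

\section{Proof of Proposition~\ref{prop:Delta}}\label{app:Delta}

(a) Pinching does not decrease entropy, so $\Delta\geq0$. The upper bound is Lemma~\ref{lem:pinch} with $\sigma=\one\otimes\rho_B\geq\rho_{XB}$.

\smallskip
(b) Let $M\geq2$ be a power of two and let $N:=2^M-1$. Define a distribution on $\{1,\dots,N\}$ by $q(z):=2^{-\lfloor\log z\rfloor}/M$. Let $X$ be uniform on $\{1,\dots,N\}$, and let $\rho_B^x$ be the pure state with vector $\sum_z\sqrt{q(z)}\,\mathrm e^{2\pi\mathrm ixz/N}\ket{z}$. Then $\rho_B=\sum_zq(z)\proj{z}$ has $M$ bands, and each of the vectors has weight $1/M$ in each band. Thus
\[
\Delta=\log M,\qquad H(X|B)_\rho=\log N-H(q)=M/2-\log M+O(1).
\]

\smallskip
(c) The commuting case is immediate, so assume $[\rho_{XB},\one\otimes\rho_B]\neq0$. Lemma~\ref{lem:pinch} gives
\[
\Delta_n\leq\log\Big(\sqrt{nV(X|B)_\rho}+2\Big)+3.
\]

For the lower bound, let $G:=-\one\otimes\log\rho_B$ and $\rho_\theta:=\mathrm e^{\mathrm i\theta G}\rho_{XB}\mathrm e^{-\mathrm i\theta G}$. The observable $O:=\mathrm i[G,\rho_{XB}]$ is nonzero. The function $f(\theta):=\Tr[O\rho_\theta]$ has $f'(0)=\Tr O^2>0$, so $f'\geq f'(0)/2$ on some interval $[0,\theta_0]$ with $0<\theta_0\leq1$. Let $\Theta$ be uniform on that interval.

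Measure $O$ on each factor of $\rho_\Theta^{\otimes n}$, clip the average to $f([0,\theta_0])$, and invert $f$. This gives an estimate $\hat\Theta$ with mean squared error $O(1/n)$. By the Holevo bound, the Holevo information $\chi_n$ of the ensemble $\rho_\Theta^{\otimes n}$ satisfies
\begin{equation}\label{eq:chi}
\chi_n\geq I(\Theta;\hat\Theta)\geq\log\theta_0-\tfrac12\log\big(2\pi\mathrm e\,\E(\hat\Theta-\Theta)^2\big)\geq\tfrac12\log n-O(1).
\end{equation}

The generator for $n$ copies can be written as $G_n=\sum_jj\Pi_j+F$, where $0\leq F\leq\one$ and $F$ commutes with the band projectors. Let $\xi:=\cP(\rho_{XB}^{\otimes n})$. For $0\leq\theta\leq1$, expanding the exponential and applying the Cauchy--Schwarz inequality gives
\[
\mathrm e^{\mathrm i\theta G_n}\xi\,\mathrm e^{-\mathrm i\theta G_n}=\mathrm e^{\mathrm i\theta F}\xi\,\mathrm e^{-\mathrm i\theta F}\leq\mathrm e\sum_{l\geq0}\frac{F^l\xi F^l}{l!}\leq\mathrm e^2\tau,
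\]
where $\tau$ is the state proportional to the sum. This state does not depend on $\theta$. By unitary invariance and the operator monotonicity of the logarithm,
\[
D(\rho_\theta^{\otimes n}\|\tau)\leq D(\rho_{XB}^{\otimes n}\|\xi)+2\log\mathrm e=\Delta_n+2\log\mathrm e.
\]
Since $\chi_n\leq\E D(\rho_\Theta^{\otimes n}\|\tau)$, Eq.~\eqref{eq:chi} gives $\Delta_n\geq\frac12\log n-O(1)$.\qed

\section{Proof of Lemma~\ref{lem:bases}}\label{app:bases}

Let $u_{i,x}:=U_i\ket{x}$, where $U_1,\dots,U_N$ are independent Haar-random unitaries. Property (c) holds almost surely. For the other two we use L\'evy's concentration inequality \cite[Theorem~5.1.4]{Ver18}: if $u$ is a uniformly random unit vector in $\mathbb C^N$ and $f$ is $1$-Lipschitz, then
\[
\Pr\big[|f(u)-\E f(u)|>y\big]\leq2\mathrm e^{-c_2Ny^2}
\]
for a universal constant $c_2>0$.

(a) Fix a unit vector $v$ and a $\{0,1\}$-valued function $a$. The variables $\bra{v}U_iAU_i^\dagger\ket{v}$ are independent, have mean $\bar a$, and are $2$-Lipschitz functions of the uniform vectors $U_i^\dagger v$. By Hoeffding's inequality for sub-Gaussian variables, the sum of $m$ of them deviates from $m\bar a$ by more than $c_1\sqrt m/2$ with probability at most $2\mathrm e^{-c_3c_1^2N}$, where $c_3>0$ is universal.

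Take a union bound over $m\leq N$, the $2^N$ functions $a$, and a $\frac14$-net of unit vectors of size at most $9^{2N}$. If $c_1$ is large enough, the total probability tends to zero. The norm of a Hermitian operator is at most twice the largest absolute value of its quadratic form on the net. This proves (a) for $\{0,1\}$-valued $a$, and the general case follows by convexity.

(b) The function $\|u\|_4$ is $1$-Lipschitz, and $\E\|u\|_4^4=2/(N+1)$. Apply L\'evy's inequality with $y=N^{-1/4}$ and take a union bound over the $N^2$ vectors. With probability tending to one, all of them satisfy $\|u_{i,x}\|_4^4\leq(2^{1/4}+1)^4/N\leq25/N$. For such a vector $u$,
\[
\|Au\|^2\leq\sum_za(z)|\langle z|u\rangle|^2\leq\sqrt{N\bar a}\,\|u\|_4^2\leq5\sqrt{\bar a},
\]
which proves (b).\qed

\end{document}
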